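# Reinforcement Learning from Quantized Episodic Feedback: $K$ Monotone Levels Give Regret $N^{1/K}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns from ratings never sees its reward. At the end of each episode, a rater turns the reward into one of $K$ scores. We determine what this quantization costs when the rater follows a fixed, possibly randomized, rule. Under the best deterministic rule, the regret over $N$ episodes is of order $N/K$. Under the best rule with a monotone likelihood ratio, a class that contains the usual ordinal models, it is of order $\sqrt N/K$. Our main result concerns monotone rules, for which a better episode only has to receive a stochastically higher score. Their optimal regret is of order $N^{1/K}$, so every additional level improves the exponent. Without monotonicity, two levels force regret $\sqrt N$ and three levels give polylogarithmic regret. For each fixed $K$, the upper and lower bounds match in $N$ up to logarithms. One optimistic algorithm attains all the upper bounds, for non-Markovian linear rewards in any episodic MDP with known transitions. We also find the leading-order rates when the rater perceives the reward with noise.

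## 1 INTRODUCTION

In many applications of reinforcement learning (RL), a reward for individual actions is hard to write down, while a finished episode is easy to judge. The judge may be a person, a panel or another model, and the verdict usually comes on a short scale, such as pass/fail or one to five stars. Whoever builds such a system must decide how many levels to offer and how they should be used.

Chatterji et al. (2021) analyzed RL with one binary label per episode. Elahi et al. (2025) proposed $K$-level scores as a more informative substitute. Their regret bound, however, has the same $\sqrt N$ rate as in the binary case, and it increases with $K$. They closed by asking for an information-theoretic account of how quantizing a continuous reward affects the learned policy.

We give such an account. The rater sees the reward $r\in[0,1]$ of an episode and draws a score from a distribution $q(r)$. We call the map $q$ a *rubric*. It is announced in advance and never changes. The rater has no memory, receives no messages from the agent, and shares no randomness with it.

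A natural guess is that the best rubric rounds $r$ at random to an adjacent level, which gives regret of order $\sqrt N/K$. This guess is far from optimal. Our contributions are the following.

- We prove that the optimal regret over monotone rubrics is $N^{1/K}$, up to logarithms and factors that do not depend on $N$. The construction uses rarely awarded middle scores to carry the fine digits of the reward. The lower bound holds for every monotone rubric and every algorithm.
- We prove that unrestricted rubrics have optimal regret $\sqrt N$ with two levels and polylogarithmic regret with three. In contrast, no rubric with a monotone likelihood ratio beats $\sqrt N/K$.
- We give one algorithm and one regret bound for all rubrics. The analysis does not need a differentiable rubric, a coverage assumption, or the ability to repeat a trajectory.
- We show that a separation remains when the rater has perception noise of size $\sigma$. The leading term of the optimal regret is then $\sqrt{\sigma N}$ for monotone rubrics with a fixed $K\ge4$, and $\sigma\sqrt N$ for unrestricted rubrics with five levels.

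## 2 RELATED WORK

Efroni et al. (2021) study RL from noisy episode returns, Chatterji et al. (2021) from logistic labels, and Elahi et al. (2025) from softmax scores. The one-step version of the last model is the multinomial logistic bandit (Amani and Thrampoulidis, 2021; Boudart et al., 2025). The best rates in these works are of order $\sqrt N$. The logistic and softmax papers define the reward as the expected score. To study quantization, we separate the reward from the score and compare known rubrics on the same class of rewards. Other benefits of finer scales have been shown for generalization (Liu et al., 2024) and identifiability (Cole, 2026).

Work on bandits with limited communication shows that a few bits can preserve the usual $\sqrt N$ rate (Vial et al., 2020; Hanna et al., 2022; Mitra et al., 2022; Lau et al., 2026). The encoders there either round stochastically or use memory or side information from the learner. To our knowledge, neither the exponent $1/K$ nor the transition between two and three levels has been observed before.

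A distribution on $K$ symbols can carry about $\frac{K-1}{2}\log n$ nats through $n$ samples. This fact underlies coding for the noisy permutation channel (Makur, 2020). Encoding a real number along a folded curve goes back to Shannon (1949). Our rubrics use the reflected Gray code and a quantitative version of the snowflake curves of Assouad (1983). Regret requires these codes to work at all scales at once, and monotonicity imposes a further constraint.

Our decoder borrows several tools. Its betting step is a variant of the robust estimator of Appel and Kosoy (2025). Its experts guess the mistakes of a second-order perceptron (Cesa-Bianchi et al., 2005), in the manner of Ben-David et al. (2009). It also uses uncertainty weights (He et al., 2022) and an online-to-confidence-set conversion (Abbasi-Yadkori et al., 2012). The new step is a multiscale argument that bounds the decoder's squared error by a fraction of its own error budget.

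## 3 PRELIMINARIES

We consider a finite episodic MDP whose transitions and initial distribution are known. Policies may depend on the whole history of the episode. Each trajectory $\tau$ has a known feature vector $\phi(\tau)\in\mathbb R^d$, which need not be a sum over time steps.

**Assumption 1 (Linear Reward).** For an unknown $w^\star$, every trajectory has reward $R(\tau)=\langle w^\star,\phi(\tau)\rangle\in[0,1]$. Moreover, $\|\phi(\tau)\|_2\le1$ and $\|w^\star\|_2\le B$ for a known $B\ge1$.

**Assumption 2 (Quantized Feedback).** For each $r\in[0,1]$ there is a known nonempty set $Q(r)$ of distributions on $\{0,\dots,K-1\}$. Given the past and the current trajectory $\tau$, the law of the score belongs to $Q(R(\tau))$.

Following a rubric $q$ means that $Q(r)=\{q(r)\}$. Larger sets will describe imprecise raters. The value of a policy is $V^\pi=\mathbb E_{\tau\sim\pi}R(\tau)$, and the regret over $N\ge2$ episodes is
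$$\mathcal{CR}(N)=\sum_{n=1}^N\Big(\max_\pi V^\pi-V^{\pi^{(n)}}\Big).$$

**Definition 1 (Classes of Rubrics).** A rubric is

- *deterministic* if every $q(r)$ is a point mass;
- *MLR* (monotone likelihood ratio) if $q_i(a)q_j(b)\ge q_j(a)q_i(b)$ whenever $i<j$ and $a<b$;
- *monotone* if every tail probability $F_i(r)=\sum_{j\ge i}q_j(r)$ is nondecreasing.

MLR rubrics are monotone. They include the ordered logit and probit models. After sorting the slopes $\alpha_i$, they also include every softmax rubric $q_i(r)\propto e^{\alpha_ir+c_i}$.

We write $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance, and take infima for distances between sets. Recall that $\mathrm{TV}\le h$, that $h^2\le2\,\mathrm{TV}$, and that $h^2$ is subadditive over products. For $a\in[0,1]$, let $\mathcal C(a,u)$ be the closed convex hull of the sets $Q(r)$ with $r\in[0,1]$ and $|r-a|\le u$.

**Definition 2 (Resolution).** For $L\ge1$ and $0<\delta\le1$, let
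$$\eta_L(\delta)=\inf\Big\{h\big(\mathcal C(a,g/L),\mathcal C(b,g/L)\big):\ a,b\in[0,1],\ g=|a-b|\ge\delta\Big\}.$$

Throughout, $\ell=\log(2BdN)$. The letters $c$ and $C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\ell$.

## 4 LEARNING FROM QUANTIZED SCORES

We first bound the regret in terms of the resolution. We then construct rubrics with high resolution and prove matching lower bounds. All proofs are in the supplementary material.

### 4.1 Algorithm Design and Analysis

If one trajectory could be rated about $\eta_L(\delta)^{-2}$ times, its reward could be decoded to accuracy $\delta$. In a stochastic MDP, no trajectory need ever occur twice. The next lemma shows that single ratings of different trajectories can be used instead. Write $\|x\|_A=\sqrt{x^\top Ax}$.

**Lemma 1.** *Let $\delta\in[1/(2N),1]$ and suppose that $\eta=\eta_L(\delta)>0$. There are a number $\beta$ and an online decoder maintaining a vector $\widehat w$ and a matrix $\Sigma\succ0$ such that, for any adaptively chosen sequence of $N$ trajectories:*

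1. *With probability at least $1-N^{-2}$, we have $\|\widehat w-w^\star\|_\Sigma^2\le\beta$ at all times.*
2. *In all but at most $CL^2\ell^3d/\eta^2$ episodes, $\sqrt\beta\,\|\phi(\tau^{(n)})\|_{\Sigma^{-1}}\le4\delta\sqrt{d\ell}$, where $\Sigma$ is the matrix held before episode $n$.*

We use these decoders in the optimistic scheme of Chatterji et al. (2021) and Elahi et al. (2025).

> **Algorithm 1: Optimism with Multiscale Decoding**
>
> For each $i=1,\dots,\lceil\log_2N\rceil$ with $\eta_L(2^{-i})>0$, start a decoder $(\widehat w_i,\Sigma_i,\beta_i)$ with $\delta=2^{-i}$.
>
> For $n=1,\dots,N$:
>
> 1. Set $\overline R_n(\tau)=\min\big\{1,\ \min_i\big(\langle\widehat w_i,\phi(\tau)\rangle+\sqrt{\beta_i}\|\phi(\tau)\|_{\Sigma_i^{-1}}\big)\big\}$.
> 2. Play $\pi^{(n)}\in\arg\max_\pi\mathbb E_{\tau\sim\pi}\overline R_n(\tau)$.
> 3. Pass the trajectory and its score to every decoder.

**Theorem 1.** *Under Assumptions 1 and 2, for every $L\ge1$, Algorithm 1 satisfies*
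$$\mathbb E\,\mathcal{CR}(N)\le CL^2\ell^5\sup_{1/(2N)\le\delta\le1}\ \min\{1,\sqrt d\,\delta\}\,\min\Big\{N,\frac d{\eta_L(\delta)^2}\Big\}.$$
*Suppose that $d\le N$ and the features are one-hot, that is, standard basis vectors. Then running separate decoders for each coordinate replaces $\min\{1,\sqrt d\,\delta\}$ by $\delta$.*

### 4.2 Rubric Design

Telling apart two rewards at distance $g$ takes about $1/h^2$ episodes and costs about $g/h^2$ regret. In a monotone rubric, probabilities can move only by about $g$ on average over such a distance. For a frequent score, this gives $h^2\approx g^2$. For a rare score of probability $\rho g$, the same movement gives $h^2\approx g/\rho$. We therefore devote one score to each range of scales, and make it correspondingly rare.

Fix an integer base $\rho\ge2$, and put $k=K-1$ and $s_j=\rho^{-j}$. Let $Z(0),Z(1),\dots$ be the sequence of period $2\rho$ that begins
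$$0,1,\dots,\rho-1,\ \rho-1,\dots,1,0.$$
Define $n_j(r)=\min\{\lfloor r/s_j\rfloor,\rho^j-1\}$ and $G_j(r)=Z(n_j(r))$. Thus $G_j(r)$ is the $j$th digit of $r$ in the reflected Gray code. The *Gray rubric* is
$$q_{K-1}(r)=\frac1K\sum_{j=1}^ks_jn_j(r),\qquad q_{j-1}(r)=\frac{s_jG_j(r)}K\quad(2\le j\le k),$$
with the remaining mass on score $0$.

**Lemma 2.** *The Gray rubric is monotone, and $\eta_{20}(\delta)^2\ge\delta/(16K^2\rho)$ for all $\delta\ge2\rho^{-(K-1)}$.*

Without monotonicity, the curve $q$ can nearly fill an open subset of the simplex.

**Lemma 3.** *Let $K\ge3$, $k=K-1$, $m=\lceil\log_2(2N)\rceil$ and $L=(1536m)^k$. There is a rubric with $\eta_L(\delta)\ge\delta^{1/k}/(256mk)$ for all $\delta\ge1/(2N)$.*

### 4.3 The Optimal Regret

The lower bounds come from pairs of rewards that are far apart but produce similar scores.

**Lemma 4.** *Let $d\ge4$ and $B\ge\sqrt d$. For every rubric $q$, all $0\le a<b\le1$ and every algorithm, some instance with one-hot features has*
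$$\mathbb E\,\mathcal{CR}(N)\ge\frac{b-a}{512}\min\Big\{N,\frac d{h(q(a),q(b))^2}\Big\}.$$

**Lemma 5.** *For every monotone rubric and every real $n\ge1$, there are $a<b$ with*
$$(b-a)\min\Big\{n,\frac1{h(q(a),q(b))^2}\Big\}\ge\frac{n^{1/K}}{36K^3(1+\log n)}.$$

The *optimal regret* of a class of rubrics is the infimum, over rubrics in the class and over algorithms, of the worst-case expected regret under Assumption 1. The rubric may depend on $N$ and $d$, but not on the instance.

**Theorem 2.** *Let $K\ge2$, $4\le d\le N$ and $B\ge\sqrt d$. The optimal regret of each class below is at least $c$ times the lower entry and at most $C\ell^5$ times the upper entry. Here $C_K$ depends only on $K$.*

| Class of rubrics | Lower | Upper |
|---|---|---|
| Deterministic | $d+N/K$ | $d+\sqrt d\,N/K$ |
| MLR | $d+\sqrt{dN}/K$ | $d+d\sqrt N/K$ |
| **Monotone** | $d\,(N/d)^{1/K}/(K^3\ell)$ | $K^2d^{3/2}(N/d)^{1/K}$ |
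| All, $K=2$ | $\sqrt{dN}$ | $d\sqrt N$ |
| **All, $K\ge3$** | $d$ | $C_K\,\ell^{2K}d^{K/(K-1)}$ |

*For one-hot features and fixed $K$, every lower entry is attained up to powers of $\ell$.*

The upper bounds for deterministic and stochastic rounding are familiar from linear bandits and are included for comparison. The lower bound $cd$ holds even when the agent observes the exact reward.

With five levels, a monotone rubric achieves regret $N^{1/5}$, while every softmax rubric incurs $\sqrt N$. For fixed $d$, polylogarithmic regret requires nearly $N$ deterministic levels or nearly $\sqrt N$ MLR levels. It is reached with $\lceil\log N\rceil$ monotone levels, or with three unrestricted ones.

**Remark 1.** With four levels, the polylogarithmic bound also holds for the expected-score objective of Elahi et al. (2025). Let $f$ be the planar curve in the proof of Lemma 3, and set
$$q_1=f_1/8,\qquad q_2=f_2/8,\qquad q_3=1/8+r/2-(q_1+2q_2)/3.$$
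The lower bound on the resolution changes by a constant factor. The expected score is exactly $3/8+3r/2$, so the two regrets are proportional.

### 4.4 Imprecise Raters

A *$\sigma$-imprecise* rater applies the rubric to a perceived reward $R(\tau)+\xi\in[0,1]$. We require only that $|\xi|\le\sigma$ and that $\xi$ has mean zero given the past and $\tau$. The bound $\sigma$ is known. The law of $\xi$ is unknown and may change between episodes.

**Theorem 3.** *In the setting of Theorem 2, let the rater be $\sigma$-imprecise with $0<\sigma\le1/120$.*

1. *For $K\ge4$, some monotone rubric, which does not depend on $N$, admits expected regret*
$$\widetilde O\big(d\sqrt{\sigma N}+K^2d^{3/2}\sigma^{-1/(K-3)}\big).$$
*For $N\ge d/\sigma$, every monotone rubric forces worst-case regret at least $c\sqrt{\sigma dN/K}$.*
2. *Some five-level rubric admits expected regret $\widetilde O(\sigma d\sqrt N+d^{3/2})$. Every rubric, with any number of levels, forces worst-case regret at least $c\sigma\sqrt{dN}$.*

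The lower bounds of Theorem 2 remain valid, since $\xi$ may be zero. Thus, as the rater becomes more precise, the coefficient of $\sqrt N$ tends to zero for suitable monotone rubrics with four levels. It stays bounded away from zero for binary rubrics, and for MLR rubrics with any fixed $K$.

## 5 CONCLUSION AND FUTURE WORK

The value of an additional level depends on how it is used. In the standard ordinal models, it improves at most the coefficient of $\sqrt N$. In the best monotone rubric it improves the exponent, and without monotonicity three levels already remove all polynomial dependence on $N$.

For general features, our bounds leave a gap of at most $\sqrt d$ in the dimension. The results are statistical: the decoder maintains exponentially many experts, and Algorithm 1 assumes exact planning. We also assume that the rubric is known, as it is when a rating interface or an automated judge implements it. Closing the gap, decoding efficiently and handling unknown rubrics remain open.

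## A Supplementary Material

### A.1 Proof of Lemma 1

**Smoothing.** The decoder replaces each score by a uniform one with probability $\eta^2/32$. This affine operation moves every distribution by at most $\eta/4$ in Hellinger distance. In this proof, scores and the sets $\mathcal C$ refer to the smoothed versions. All their distributions are strictly positive, and
$$h\big(\mathcal C(a,g/L),\mathcal C(b,g/L)\big)\ge\eta/2\qquad\text{whenever }g=|a-b|\ge\delta.\tag{1}$$

**Bets.** Consider finitely many nonempty compact convex sets $\mathcal C_e$ of strictly positive distributions, with positive weights $W_e$ summing to one. We claim that there are a distribution $\mu$ and positive functions $X_e$ such that
$$\sum_eW_eX_e(y)=1\ \text{ for all }y,\qquad\mathbb E_{y\sim p}\frac1{X_e(y)}\le\exp\big(-h(\mu,\mathcal C_e)^2\big)\ \text{ for all }p\in\mathcal C_e.\tag{2}$$

Put $A_e=\langle\sqrt{p_e},\nu\rangle$, and maximize $\sum_eW_e\log A_e$ over $p_e\in\mathcal C_e$ and $\nu\ge0$ with $\|\nu\|_2\le1$. A maximizer exists by compactness. The gradient in $\nu$ is the positive vector $G=\sum_eW_e\sqrt{p_e}/A_e$, so optimality gives $\nu=G/\|G\|_2$. Since $\langle G,\nu\rangle=1$, we get $\nu=G$.

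Set $\mu(y)=\nu(y)^2$ and $X_e(y)=\sqrt{p_e(y)}/(A_e\nu(y))$. The first part of (2) follows. Optimality in $p_e$ gives $\mathbb E_p[\nu/\sqrt{p_e}]\le A_e$ for all $p\in\mathcal C_e$. Hence
$$\mathbb E_p[1/X_e]\le A_e^2=\big(1-h(\mu,p_e)^2/2\big)^2,$$
which implies the second part.

**The decoder.** For a sufficiently large absolute constant $C_0$, set
$$\lambda=C_0L^2\ell^2/\eta^2\ge1,\qquad\beta=14\lambda d\ell\delta^2,\qquad\Sigma_0=(\delta/B)^2I,\qquad\widehat w_0=0.$$
The *scales* are the numbers $s=2^j\delta$ with $j\ge0$ and $s\le2\sqrt{\beta/\lambda}$. There are $J\le C\ell$ of them.

An episode with feature vector $x$ is *accepted* if $\|x\|_{\Sigma^{-1}}^2\ge1/\lambda$ for the current $\Sigma$. Other episodes are ignored. Index the accepted episodes by $t$, with features $x_t$, rewards $r_t$ and scores $y_t$. Put
$$\omega_t=\big(\sqrt\lambda\,\|x_t\|_{\Sigma_{t-1}^{-1}}\big)^{-1}\le1,\qquad z_t=\omega_tx_t,\qquad\Sigma_t=\Sigma_{t-1}+z_tz_t^\top,$$
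so that $\|z_t\|_{\Sigma_{t-1}^{-1}}^2=1/\lambda$. The decoder produces a guess $m_t\in[0,1]$ of $r_t$ and sets $\widehat w_t=U_t(\widehat w_{t-1})$, where
$$U_t(u)=\Sigma_t^{-1}(\Sigma_{t-1}u+\omega_tm_tz_t).$$

The guess comes from a pool of experts. Each expert has a scale $s$, a precision $\varepsilon=s/(2L)$, a vector $u$ and a weight. Initially there is one expert per scale, with $u=0$ and weight $1/J$. Step $t$ proceeds as follows.

1. Each expert splits into children indexed by the integers $\kappa$ with $|\kappa|\le2\sqrt N/\varepsilon$. Child $\kappa\ne0$ receives a fraction $(4N)^{-|\kappa|}$ of the weight. Child $0$ receives the rest, which is a fraction at least $1-1/N$.
2. Child $\kappa$ computes $u^+=u+\kappa\varepsilon\lambda\Sigma_{t-1}^{-1}z_t$. It announces the set $\mathcal C(a,\varepsilon/\omega_t)$, where $a$ is the projection of $\langle u^+,x_t\rangle$ onto $[0,1]$. Applying (2) to all children gives $\mu_t$ and their bets.
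3. Say that $a\in[0,1]$ *fits at scale $s$* if $h(\mu_t,\mathcal C(a,s/(L\omega_t)))<\eta/4$. Take the smallest scale at which some point fits, and let $\widetilde m_t$ be such a point. If there is none, put $\widetilde m_t=0$.
4. Let $m_t$ be the projection of $\widetilde m_t$ onto the interval
$$\big\{a\in[0,1]:\ \omega_t|a-\langle\widehat w_{t-1},x_t\rangle|\le\sqrt{\beta/\lambda}\big\}.$$
If this interval is empty, put $m_t=\widetilde m_t$.
5. Each child multiplies its weight by its bet at $y_t$ and adopts the vector $U_t(u^+)$.

By (2), the total weight always equals one.

**Part 2.** An ignored episode has width at most $\sqrt{\beta/\lambda}\le4\delta\sqrt{d\ell}$. If $T$ episodes are accepted, then
$$(1+1/\lambda)^T=\frac{\det\Sigma_T}{\det\Sigma_0}\le(1+NB^2/\delta^2)^d\le e^{3d\ell}.$$
Therefore $T\le6\lambda d\ell$, which proves part 2. It also follows that $(T+1)\delta^2\le\beta/2$.

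**Errors.** Put $e_t=\omega_t|m_t-r_t|$ and $E_t=\delta^2+\sum_{i\le t}e_i^2$. The vector $U_t(u)$ minimizes the nonnegative quadratic
$$w\mapsto\|w-u\|_{\Sigma_{t-1}}^2+(\langle w,z_t\rangle-\omega_tm_t)^2,$$
whose quadratic part is $\Sigma_t$. Evaluating at $w^\star$ gives
$$\|U_t(u)-w^\star\|_{\Sigma_t}^2\le\|u-w^\star\|_{\Sigma_{t-1}}^2+e_t^2.\tag{3}$$
In particular, $\|\widehat w_t-w^\star\|_{\Sigma_t}^2\le E_t$. It remains to show that $E_t\le\beta$.

**An accurate expert at each scale.** Fix a scale $s$ and follow one line of descendants. At step $t$, let $v=\langle w^\star-u,z_t\rangle$, and choose $\kappa_t$ by rounding $v/\varepsilon$ toward zero. Then
$$|\langle w^\star-u^+,z_t\rangle|=|v-\kappa_t\varepsilon|\le\varepsilon.\tag{4}$$
Moreover,
$$\|u^+-w^\star\|_{\Sigma_{t-1}}^2-\|u-w^\star\|_{\Sigma_{t-1}}^2=-2\lambda\kappa_t\varepsilon v+\lambda\kappa_t^2\varepsilon^2\le-\lambda\varepsilon^2\kappa_t^2.$$
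Together with (3), this yields
$$\lambda\varepsilon^2\sum_{i\le t}\kappa_i^2\le E_{t-1}.\tag{5}$$
Since $E_{t-1}\le N+1$, the required child always exists. It is determined before $y_t$ is drawn.

Let $\mathcal C_t$ and $X_t$ be its set and its bet, and put $h_t=h(\mu_t,\mathcal C_t)$. By (4),
$$\mathcal C(r_t,0)\subseteq\mathcal C_t\subseteq\mathcal C\big(r_t,s/(L\omega_t)\big).\tag{6}$$
The first inclusion and (2) show that $\prod_{i\le t}\exp(h_i^2)/X_i(y_i)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-N^{-2}$ it stays below $JN^2$ at all times and all scales. We work on this event.

The weight of our expert is at most one. Since $(1-1/N)^N\ge1/4$, the weight is also at least
$$\frac1{4J}\,(4N)^{-\sum_{i\le t}|\kappa_i|}\prod_{i\le t}X_i(y_i).$$
Consequently,
$$\sum_{i\le t}h_i^2\le\log(4J^2N^2)+\log(4N)\sum_{i\le t}\kappa_i^2.\tag{7}$$

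**Part 1.** We use induction, starting from $E_0=\delta^2\le\beta$. Suppose that $E_{t-1}\le\beta$. Let $N_s$ count the steps $i\le t$ at which $r_i$ does not fit at scale $s$. At each such step, (6) gives $h_i\ge\eta/4$. Using (5), (7) and $s^2\le4\beta/\lambda$, we obtain
$$s^2N_s\le\frac{C\ell L^2\beta}{\lambda\eta^2}.\tag{8}$$

If $r_i$ fits at scale $s$, then so does $\widetilde m_i$. The sets $\mathcal C(r_i,s/(L\omega_i))$ and $\mathcal C(\widetilde m_i,s/(L\omega_i))$ are then at distance less than $\eta/2$. Since $s/\omega_i\ge\delta$, inequality (1) forces $\omega_i|\widetilde m_i-r_i|<s$.

For $i\le t$, the induction hypothesis places $r_i$ in the interval of step 4. Thus the projection does not increase the error, and $e_i\le2\sqrt{\beta/\lambda}$. Every error $e_i\ge\delta$ therefore lies in $[s,2s)$ for some scale $s$, and step $i$ is counted by $N_s$. By (8),
$$E_t\le(t+1)\delta^2+4\sum_ss^2N_s\le\frac\beta2+\frac{C\ell^2L^2}{\lambda\eta^2}\,\beta\le\beta,$$
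provided that $C_0$ is large enough. ∎

### A.2 Proof of Theorem 1

Let $I=\lceil\log_2N\rceil$. Let $\mathcal E_n$ be the event that all confidence bounds are valid before episode $n$. On $\mathcal E_n$ we have $\overline R_n\ge R$. The regret of that episode is then at most the conditional expectation of $(\overline R_n-R)(\tau^{(n)})$. Put
$$D_n=\mathbf 1_{\mathcal E_n}\,(\overline R_n-R)(\tau^{(n)})\in[0,1].$$
Part 1 of Lemma 1 gives $\mathbb E\,\mathcal{CR}(N)\le\mathbb E\sum_nD_n+I/N$.

Let $\Delta_i=\min\{1,8\cdot2^{-i}\sqrt{d\ell}\}$, so that $\Delta_0=1$ and $\Delta_{i-1}\le2\Delta_i$. By part 2 of Lemma 1, the number of episodes with $D_n>\Delta_i$ is at most
$$T_i=\min\{N,\ CL^2\ell^3d/\eta_L(2^{-i})^2\}.$$
This also holds when the resolution is zero. Therefore
$$\sum_nD_n\le N\Delta_I+2\sum_{i=1}^I\Delta_iT_i.$$
The last sum obeys the claimed bound. We also have $N\Delta_I\le8\sqrt\ell\min\{N,d\}$, while $\delta=1/2$ shows that the supremum in the theorem is at least $\min\{N,d\}/4$. This absorbs the remaining terms.

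For one-hot features, apply Lemma 1 in dimension one to each coordinate. The total number of exceptional episodes obeys the same bound, and $\sqrt d$ disappears from $\Delta_i$. Failures contribute at most $dI/N\le I$. ∎

### A.3 Proof of Lemma 2

The nonzero scores have total probability at most $(k+\sum_{j\ge2}s_{j-1})/K\le1$, so the rubric is well defined. For $i\ge1$,
$$F_i(r)=\frac1K\sum_{j=1}^ks_j\big(n_j(r)+\mathbf 1\{j>i\}\,Z(n_j(r))\big).$$
The map $n\mapsto n+Z(n)$ is nondecreasing, so the rubric is monotone.

Let $g=b-a\ge2s_k$. Let $I_a$ and $I_b$ be the neighborhoods of $a$ and $b$ of radius $g/20$ in $[0,1]$. Put $a'=a+g/20$ and $b'=b-g/20$. The interval $(a',b']\subset(0,1)$ has length $0.9g\ge s_k$.

Let $j\in\{1,\dots,k\}$ be the least index for which $(a',b']$ contains a multiple of $s_j$. Let $\nu\ge1$ be the number of these multiples. From $2\nu\ge\nu+1\ge0.9g/s_j$, we get $\nu s_j\ge0.45g$.

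If $j=1$, the nondecreasing function $q_{K-1}$ increases by at least $\nu s_1/K$ between $a'$ and $b'$. The squared Hellinger distance between the two convex hulls is therefore at least
$$\frac{(\nu s_1/K)^2}4\ge\frac g{16K^2\rho}.$$

Suppose that $j\ge2$. Then $a'$ and $b'$ lie in one cell $[is_{j-1},(i+1)s_{j-1})$. On this cell $G_j$ is monotone, and it changes by $\nu$ between $a'$ and $b'$. Each of $I_a$ and $I_b$ extends beyond the cell by at most $g/10$.

The digit $G_j$ does not change at a cell boundary, and it changes by at most one at any other multiple of $s_j$. Each overhang therefore extends the range of $G_j$ by at most $g/(10s_j)$. Thus the values of $G_j$ on one of $I_a,I_b$ exceed those on the other by at least an integer $\nu'$ with
$$\nu'\ge\nu-\frac g{5s_j}\ge\frac g{4s_j}>0.$$

The probabilities of score $j-1$ in the two convex hulls differ by at least $\nu's_j/K$, and all of them are at most $\rho s_j/K$. This score contributes at least
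$$\frac{(\nu's_j/K)^2}{4\rho s_j/K}\ge\frac{\nu's_j}{4K\rho}\ge\frac g{16K\rho}$$
to the squared Hellinger distance. ∎

### A.4 Proof of Lemma 3

In this proof, $\|\cdot\|$ is the maximum norm, $n=2^k$ and $\gamma=1/(4m)$.

**Ordering the subcubes.** Let $u\ne v$ be vertices of $[0,1]^k$. We claim that the vertices can be listed as $c_1=u,c_2,\dots,c_n=v$ so that the points
$$g_i=c_i+c_{i+1}\qquad(0\le i\le n)$$
are distinct, where $c_0=u$ and $c_{n+1}=v$.

By symmetry, assume that $u=0$ and that all ones of $v$ come after its zeros. List the vertices other than $v$ in increasing binary order, and put $v$ last. The points $g_0\ne g_n$ are the only ones whose coordinates are all even. The binary values of $g_1,\dots,g_{n-2}$ are strictly increasing. If $v$ is the all-ones vector, this extends to $g_{n-1}$.

Otherwise, $g_{n-1}$ has first coordinate $1$ and last coordinate $2$. The only earlier sum with first coordinate $1$ involves $(1,0,\dots,0)$, so its last coordinate is at most $1$. This proves the claim.

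**The curves.** We define continuous curves $f_j^{u,v}:[0,1]\to[0,1]^k$ from $u$ to $v$. Start with $f_0^{u,v}(t)=(1-t)u+tv$. Let $o$ be the center of the cube. For the ordering above, put
$$D_i(x)=\min\{\|x-c_{i-1}\|,\|x-c_{i+1}\|\},\qquad\Phi_i(x)=x+\gamma D_i(x)(o-x).$$
For $t\in[(i-1)/n,i/n]$, define
$$f_{j+1}^{u,v}(t)=\tfrac12\Big(c_i+\Phi_i\big(f_j^{c_{i-1},c_{i+1}}(nt-i+1)\big)\Big).$$
The pieces join at the points $g_i/2$, because $\Phi_i$ fixes $c_{i-1}$ and $c_{i+1}$.

Every coordinate of $\Phi_i(x)$ lies in $[\gamma D_i(x)/2,\,1-\gamma D_i(x)/2]$. The identity
$$\Phi_i(x)-\Phi_i(x')=(1-\gamma D_i(x))(x-x')+\gamma(D_i(x)-D_i(x'))(o-x')$$
shows that $\Phi_i$ changes distances by a factor between $\theta=1-2\gamma$ and $1+\gamma$.

**Lower bound on distances.** Let $\Psi_j(s)=\min\{s^{1/k},2^{(k-1)j}s\}$. This function is increasing and subadditive, and $\Psi_{j+1}(s)=\Psi_j(ns)/2$. We prove by induction on $j$ that every curve $f_j=f_j^{u,v}$ satisfies
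$$\|f_j(t)-u\|\ge\tfrac12\theta^j\Psi_j(t),\qquad\|f_j(t)-v\|\ge\tfrac12\theta^j\Psi_j(1-t),\tag{9}$$
$$\|f_j(a)-f_j(b)\|\ge\tfrac\gamma8\theta^j\Psi_j(|a-b|).\tag{10}$$

These statements hold for $j=0$. Consider $f=f_{j+1}$. If $t$ belongs to the first piece, the first inequality in (9) follows by rescaling. Otherwise $f(t)$ belongs to a half-size subcube that does not contain $u$, so $\|f(t)-u\|\ge1/2$. The second inequality is symmetric.

Rescaling also proves (10) when $a$ and $b$ belong to the same piece. Otherwise write
$$2f(a)=c_i+\Phi_i(x),\qquad2f(b)=c_{i'}+\Phi_{i'}(x'),\qquad i\ne i',$$
and put $D=D_i(x)+D_{i'}(x')$. A coordinate in which $c_i$ and $c_{i'}$ differ gives $\|f(a)-f(b)\|\ge\gamma D/4$. This is enough if $D\ge1/2$.

Suppose that $D<1/2$. Let $p\in\{i-1,i\}$ be such that $g_p-c_i$ attains the minimum in $D_i(x)$, and define $p'$ likewise for $x'$. If $p\ne p'$, then $g_p$ and $g_{p'}$ are distinct integer points, so
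$$2\|f(a)-f(b)\|\ge1-(1+\gamma)D\ge3/8.$$
If $p=p'$, then (9) gives
$$D\ge\theta^j\big(\Psi_{j+1}(|a-p/n|)+\Psi_{j+1}(|b-p/n|)\big)\ge\theta^j\Psi_{j+1}(|a-b|).$$
In both cases, (10) follows.

**Upper bound on distances.** Now let $f=f_m^{u,v}$ for any $u\ne v$. For $j\le m$, each grid interval of length $2^{-jk}$ has an image of diameter at most $((1+\gamma)/2)^j$. Two points at distance at most $2^{-jk}$ lie in equal or adjacent grid intervals. In addition, $f$ is Lipschitz with constant $(1+\gamma)^m2^{(k-1)m}$. Use the first estimate above distance $2^{-mk}$ and the second below it. This gives
$$\|f(a)-f(b)\|\le4(1+\gamma)^m|a-b|^{1/k}\le6|a-b|^{1/k}.\tag{11}$$

**The rubric.** Set $q_i=f_i/k$ for $1\le i\le k$, where $f_i$ now denotes the $i$th coordinate of $f$. Put the remaining mass on score $0$.

Let $g=|a-b|\ge1/(2N)$. Then $\Psi_m(g)=g^{1/k}$, and $\theta^m\ge1/2$. By (10), some coordinate of $f$ differs between $a$ and $b$ by at least $g^{1/k}/(64m)$. By (11), it moves by at most $g^{1/k}/(256m)$ within distance $g/L$ of either point. The corresponding probabilities in the two convex hulls thus differ by at least $g^{1/k}/(128mk)$. Their square roots differ by at least half of this. ∎

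### A.5 Proof of Lemma 4

This is the standard bandit change-of-measure argument, in Hellinger form. Take a one-step MDP with $d$ actions and one-hot features. In instance $0$, every action has reward $a$. In instance $i$, the reward of action $i$ is raised to $b$. All these parameter vectors have norm at most $\sqrt d$.

Write $h=h(q(a),q(b))$, and set
$$N'=\min\{N,\lceil d/(64h^2)\rceil\},\qquad m=\lfloor2N'/d\rfloor\le N'/2,$$
with $N'=N$ if $h=0$. If $N'=1$, then $m=0$. Otherwise $N'h^2\le d/32$. In both cases, $\sqrt m\,h\le1/4$.

In instance $0$, some action $i$ is played at most $N'/d$ times in expectation during the first $N'$ episodes. It is therefore played at most $m$ times with probability at least $1/2$.

Draw each action's sequence of scores in advance. The event just described depends on the sequence of action $i$ only through its first $m$ entries. Its probability in instance $i$ is hence at least $1/2-\sqrt m\,h\ge1/4$. The expected regret in that instance is at least $(b-a)N'/8$. ∎

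### A.6 Proof of Lemma 5

If $n^{1/K}\le1+\log n$, take $a=0$ and $b=1$, and use $h^2\le2$. Otherwise, define $\rho>1$ by $1+\rho\log n=n^{1/K}$. Note that $\rho\ge n^{1/K}/(1+\log n)$.

**A multiplicative partition of the simplex.** Label a distribution $p$ by the index $i^\star$ of its first largest coordinate, together with the integers
$$\Big\lfloor\rho\log\frac1{\max\{p_i,1/n\}}\Big\rfloor,\qquad i\ne i^\star.$$
There are at most $\Lambda=Kn^{1-1/K}$ labels.

Suppose that $p$ and $p'$ have the same label, and let $i\ne i^\star$. If both $p_i$ and $p_i'$ are at least $1/n$, then
$$\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2=|p_i-p_i'|\tanh\Big(\tfrac14\big|\log(p_i/p_i')\big|\Big)\le\frac{|p_i-p_i'|}{4\rho}.$$
Otherwise both are at most $3/n$, and so is this squared difference.

Let $S$ be the sum of these squared differences over $i\ne i^\star$. Both largest coordinates are at least $1/K$. By Cauchy–Schwarz,
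$$\big(\sqrt{p_{i^\star}}-\sqrt{p'_{i^\star}}\big)^2\le\frac K4\Big(\sum_{i\ne i^\star}|p_i-p_i'|\Big)^2\le KS.$$
It follows that
$$h(p,p')^2\le\frac{K\|p-p'\|_1}{2\rho}+\frac{6K^2}n.\tag{12}$$

**Using monotonicity.** The expected score $v(r)=\sum_{i\ge1}F_i(r)$ is nondecreasing and lies in $[0,K-1]$. Since $q_i=F_i-F_{i+1}$,
$$\|q(b)-q(a)\|_1\le2\big(v(b)-v(a)\big)\qquad\text{for }a<b.\tag{13}$$

Let $M=\lceil2\Lambda\rceil\le3\Lambda$. Group the points $0,1/M,\dots,1$ by the label of their distribution. At most $M/2$ points are alone in their group. For every other group, take the interval between its extreme points.

These intervals cover more than $M/2$ grid points, and each component of their union contains at least two. The union therefore has length at least $1/4$. A minimal subfamily with the same union covers each point at most twice. Summing over the intervals $[a,b]$ of this subfamily gives
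$$\sum(b-a)\ge\tfrac14,\qquad\sum\big(v(b)-v(a)\big)\le2K.$$

Some interval thus satisfies $v(b)-v(a)\le8Kg$, where $g=b-a\ge1/M$. Its endpoints have the same label. By (12) and (13),
$$h(q(a),q(b))^2\le\frac{8K^2g}\rho+\frac{6K^2}n.$$
Hence
$$g\min\{n,h^{-2}\}\ge\min\Big\{\frac\rho{16K^2},\frac{gn}{12K^2}\Big\}.$$
The lemma follows from $gn\ge n^{1/K}/(3K)$. ∎

### A.7 Proof of Theorem 2

Put $n=N/d$. Lemma 4 with $a=0$ and $b=1$ gives the lower bound $cd$ for every class.

**Monotone rubrics.** Lemmas 4 and 5 give the lower bound. For the upper bound, take the Gray rubric with $\rho=\max\{2,\lceil n^{1/K}\rceil\}$. For $\delta\ge2\rho^{-(K-1)}$, Lemma 2 bounds the expression under the supremum in Theorem 1 by $16K^2d^{3/2}\rho$. For smaller $\delta$, it is at most
$$2\sqrt d\,N\rho^{-(K-1)}\le2d^{3/2}n^{1/K}.$$

**All rubrics with $K\ge3$.** Use Lemma 3, with $k=K-1\ge2$. The function $\min\{1,\sqrt d\,\delta\}\,\delta^{-2/k}$ has maximum $d^{1/k}$, attained at $\delta=d^{-1/2}$. Theorem 1 gives the upper bound.

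**MLR rubrics.** Summing the defining inequality over $j\ge i$ shows that $q_i/F_i$ is nonincreasing where $F_i>0$. Set this ratio to one elsewhere. Then $\sqrt{q_i}$ is a product of two monotone functions with values in $[0,1]$, so its total variation is at most two.

Among $M=\lceil K\sqrt n\rceil$ equal subintervals of $[0,1]$, one therefore has endpoints at Hellinger distance at most $2K/M$. Lemma 4 gives the lower bound $c\sqrt{dN}/K$.

For the upper bound, round $(K-1)r$ without bias to an adjacent integer. This rubric is MLR, and $F_i(r)$ is the projection of $(K-1)r-i+1$ onto $[0,1]$. Across any interval of length $\delta/2$, some $F_i$ increases by at least $\min\{1,(K-1)\delta/4\}$. Thus $\eta_4(\delta)\ge\min\{1,K\delta/8\}$, and the supremum in Theorem 1 is at most $d+8d\sqrt N/K$.

**All rubrics with $K=2$.** The upper bound was just proved. Let $M=\lceil\sqrt n\rceil$. Two of the angles $\arcsin\sqrt{q_1(j/M)}$, $0\le j\le M$, differ by at most $\pi/(2M)$. The same number bounds the Hellinger distance between the two distributions. Lemma 4 gives the lower bound.

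**Deterministic rubrics.** Two of the points $j/K$, $0\le j\le K$, receive the same score. Lemma 4 gives $cN/K$. The uniform quantizer has $\eta_4(\delta)=\sqrt2$ for $\delta\ge4/K$, so Theorem 1 gives the upper bound.

For one-hot features, repeat these calculations with $\delta$ in place of $\min\{1,\sqrt d\,\delta\}$. The lower bounds already use such features. ∎

### A.8 Proof of Theorem 3

Assumption 2 holds with $Q(r)$ equal to the set of all $\mathbb E\,q(r+\xi)$ for admissible $\xi$.

**Upper bounds.** Begin with a base rubric and its parameter $L$. For part 1, use the Gray rubric with $K-2$ levels and $\rho=\lceil\sigma^{-1/(K-3)}\rceil$, so that $L=20$. For part 2, use Lemma 3 with three levels. Put $P=3L\sigma$ and define
$$T_1(r)=\operatorname{dist}(r,4P\mathbb Z),\qquad T_2(r)=\operatorname{dist}(r-P,4P\mathbb Z).$$
These functions are 1-Lipschitz and at most $2P$. Their kinks lie at the even and odd multiples of $P$, respectively. On any interval of length at most $P$, one of them is therefore affine with slope $\pm1$.

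Halve the probabilities of the nonzero base scores, and insert two new scores directly above $0$.

- In part 1, the new scores have probabilities $T_1/8$ and $T_2/8$. We also add $r/4$ to the probability of the top score, which makes every tail probability nondecreasing.
- In part 2, the new scores have probabilities $T_1/(8P)$ and $T_2/(8P)$.

Score $0$ takes the remaining mass. This mass is nonnegative, where in part 1 we use $2P\le1$.

We now bound $\eta_{2L}(\delta)$ for $\delta\ge1/(2N)$. Consider rewards within $g/(2L)$ of $a$ or $b$, where $g=|a-b|\ge\delta$.

If $g\ge2L\sigma$, the perceived rewards lie within $g/L$ of $a$ or $b$. In part 1 we also have $g\ge2\rho^{-(K-3)}$. The proofs of Lemmas 2 and 3 separate the convex hulls using a single nonzero score. Those separations survive our modification up to a constant factor.

If $g<2L\sigma$, all perceived rewards lie in an interval of length at most $P$. One of the functions $T_i$ is affine there. Because the noise has mean zero, its expectations in the two neighborhoods differ by at least $g/2$. The corresponding score contributes at least $g^2/(256P)$ to $h^2$ in part 1, and at least $g^2/(32P)^2$ in part 2. Therefore
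$$\eta_{2L}(\delta)^{-2}\le\begin{cases}C\big(\sigma/\delta^2+K^2\rho/\delta\big)&\text{in part 1},\\[2pt]C\big(\ell^4\sigma^2/\delta^2+\ell^2/\delta\big)&\text{in part 2}.\end{cases}$$
Apply Theorem 1 and the inequality $\min\{N,x+y\}\le\sqrt{Nx}+y$.

**Lower bounds.** Let $M=\lceil1/\sigma\rceil$. The rater may round its input without bias to the grid $\{j/M\}$. The effective rubric $\bar q$ is then the linear interpolation of $q$ on this grid.

Choose a grid cell $[a,b]$ with $\|q(b)-q(a)\|_1\le A$. We can always take $A=2$. For a monotone rubric, (13) allows $A=2K/M$.

Let $r=(a+b)/2$ and $0<u\le1/2$. Since $\bar q_i(r)\ge|q_i(b)-q_i(a)|/2$,
$$h\big(\bar q(r),\bar q(r+u/M)\big)^2\le\sum_{i:\,\bar q_i(r)>0}\frac{u^2(q_i(b)-q_i(a))^2}{\bar q_i(r)}\le2Au^2.$$
Take $u=\sqrt{d/(2AN)}$, which is at most $1/2$ under the stated conditions on $N$. Lemma 4 applied to $\bar q$ gives regret at least $cM^{-1}\sqrt{dN/A}$. The two choices of $A$ give the two lower bounds. ∎
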